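# Policy Targeting and the Uniqueness of Market Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of coupon targeting attach one equilibrium price vector to each treatment allocation. This paper asks whether targeting itself can destroy that property, and finds the discount at which it does. Suppose that demand elasticities lie between $\underline\sigma$ and $\overline\sigma$, where $\underline\sigma<1<\overline\sigma$, and that supply elasticities are at least $\kappa$. The critical discount is

$$\tau^*=1-\left(\frac{\sqrt\chi-1}{\sqrt\chi+1}\right)^4,\qquad \chi=\frac{\kappa+\overline\sigma}{\kappa+\underline\sigma}.$$

Below it, every allocation has a unique, globally stable equilibrium that can be computed in polynomial time, for any number of goods and groups. Above it, giving the coupon to half of a population of identical homothetic households can produce several equilibria that all households rank alike. Finding even an approximate equilibrium then becomes PPAD-hard. We also derive the sharp threshold for two goods. The thresholds are far above the discount in an existing calibration, but they vanish when supply is inelastic and substitution patterns are extreme.

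## 1 Introduction

A government that gives discount coupons to some households makes different buyers pay different prices for the same good. To compare two lists of recipients, it must know the market prices that each list would bring about. If one list is consistent with several sets of prices, its welfare effect is not a number, and choosing the best list is not yet a well-defined problem.

This paper studies that possibility in the coupon model of Park (2026). There, an allocation $\boldsymbol W$ determines a price vector $p(\boldsymbol W)$. The price vector defines the potential outcomes, and the planner maximizes their weighted sum. With Cobb-Douglas preferences $p(\boldsymbol W)$ has a closed form, and for general preferences it is taken to be single-valued. We ask how large a targeted discount can be before this fails, in a market that is well behaved when nobody or everybody is treated.

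Existing work does not answer this question. Munro et al. (2023) obtain uniqueness in market experiments by assuming a contraction property of aggregate excess demand. The classical results for fixed incomes, which rest on homotheticity (Eisenberg 1961; Chipman 1974) or on curvature bounds (Mitjushin and Polterovich 1978; Quah 2000), require all consumers to face the same prices. Distortions have been known to permit multiple equilibria since Foster and Sonnenschein (1970) and Kehoe (1985). The closest paper is Codenotti et al. (2006), which shows that taxes can generate disconnected equilibria among homothetic consumers and gives polynomial-time algorithms in several cases. We know of no earlier result that locates the size of the wedge at which uniqueness, or tractability, is lost.

We make three contributions. First, for two goods and homothetic preferences, we give the sharp condition under which every allocation has a unique equilibrium. Second, for any number of goods and without homotheticity, we show that below $\tau^*$ the market obeys a law of demand once prices are replaced by producers' profits. This yields uniqueness, stability and a polynomial-time algorithm. Third, we show that the same $\tau^*$ is sharp both for uniqueness and for computation. The counterexamples have a single type of household, so the coupon is the only source of heterogeneity. They describe a randomized trial with a treatment share of one half.

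Several tools are borrowed. The matrix inequality behind $\tau^*$ is Kantorovich's, used as in the work of Strang (1962) and Gustafson (1968) on products of positive operators. The stability argument follows Arrow et al. (1959), and the use of ellipsoids follows Newman and Primak (1992). Turning a failure of monotonicity into a hardness proof is an idea of Chen et al. (2017), and our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022). Those authors' hardness results for markets use incomes that move with prices (Chen et al. 2017) or non-homothetic utilities (Deligkas et al. 2026), and we use neither. Hajiaghayi and Mahdavi (2026) find a threshold between monotonicity and PPAD-hardness in Cournot networks. Toda and Walsh (2024) survey uniqueness more broadly.

Section 2 sets out the model and the results, Section 3 evaluates the thresholds, and Section 4 concludes. The Appendix contains the proofs.

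## 2 Model

There are $G$ groups and $n$ goods. A coupon takes a fraction $\tau\in(0,1)$ off the price of every good in a basket $T$. Park's model has goods $\alpha,\beta$ and $T=\{\alpha\}$. An allocation is a vector $\boldsymbol W\in[0,1]^G$, which includes the binary case. At market prices $p\in\mathbb R^n_{++}$, group $g$ pays

$$\tilde p_{i,g}=\rho_{gi}p_i,\qquad \rho_{gi}=\begin{cases}1-\tau W_g,& i\in T,\\ 1,& i\notin T.\end{cases}$$

The group has income $M_g$, demand $Q^{(g)}(\tilde p_g)$, and spending $e_{gi}=\tilde p_{i,g}Q^{(g)}_i$ on good $i$. Aggregate demand is $Q=\sum_gQ^{(g)}$, and supply is $S_i(p_i)$.

We call $p$ an *equilibrium* if $Q_i=S_i$ for all $i$, and an *$\varepsilon$-equilibrium* if $|\log(Q_i/S_i)|\le\varepsilon$ for all $i$. Welfare $V(\boldsymbol W)$ is a positively weighted sum of the groups' indirect utilities at equilibrium prices.

**Assumption 1.** Each $Q^{(g)}$ is positive and continuously differentiable, and exhausts income. It is unbounded along every bounded price sequence on which some price tends to zero. Each $S_i$ is positive and continuously differentiable, with elasticity at least $\kappa_i>0$.

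This assumption is maintained throughout and guarantees that an equilibrium exists (Lemma 2). We write $\kappa=\min_i\kappa_i$. The discount enters our conditions through

$$\omega=(1-\tau)^{1/4},\qquad c(\tau)=\frac{2\omega}{1+\omega^2}.$$

The function $c$ falls from one to zero as the discount grows.

### 2.1 Two Goods

We begin with Park's two goods and replace Cobb-Douglas by arbitrary homothetic preferences. For $\sigma\in[0,1)$, define

$$\Delta=\frac{1-\sigma-\sqrt{(\kappa_\alpha+\sigma)(\kappa_\beta+\sigma)}}{\sqrt{(1+\kappa_\alpha)(1+\kappa_\beta)}}.$$

**Theorem 1.** *Let $n=2$ and $T=\{\alpha\}$. Consider economies with homothetic preferences whose elasticities of substitution are everywhere at least $\sigma$.*

*(i) If $\Delta<c(\tau)$, then every allocation has a unique equilibrium.*

*(ii) If $\Delta>c(\tau)$, then some such economy has at least three equilibria at $\boldsymbol W=(1,0)$. It has two groups with identical preferences and constant supply elasticities $\kappa_\alpha,\kappa_\beta$.*

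A rise in the relative price of $\alpha$ moves spending toward $\alpha$ when the goods are complements, and this feeds back into the price. Without targeting the feedback is always less than one for one. With targeting, a dollar that a recipient moves out of market $\beta$ arrives in market $\alpha$ as $1/(1-\tau)$ dollars. The theorem measures how much this can strengthen the feedback.

### 2.2 Illustrative Examples with Two Goods

The following cases come from substituting into $\Delta$.

**Example 1.** If $\sigma\ge1/2$, then $\Delta<0$, and no discount creates multiple equilibria. This covers the Cobb-Douglas benchmark.

**Example 2.** If $\kappa_\alpha\kappa_\beta\ge1$, then $\Delta\le0$, and the same conclusion holds for all homothetic preferences.

**Example 3.** If $\sigma=0$ and $\kappa_\alpha=\kappa_\beta=\kappa<1$, then $\Delta=\frac{1-\kappa}{1+\kappa}$. The critical discount is $1-\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)^4$, which is about $8\sqrt\kappa$ for small $\kappa$.

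With two goods, multiplicity therefore needs both strong complementarity and inelastic supply. With more goods it needs neither.

### 2.3 Many Goods

We now drop homotheticity. Define the spending-weighted elasticity matrix of group $g$ by

$$A^{(g)}_{ij}=-\sqrt{\frac{e_{gi}}{e_{gj}}}\;\frac{\partial\log Q^{(g)}_i}{\partial\log\tilde p_{j,g}}.$$

The budget constraint makes $1$ an eigenvalue. For homothetic preferences the matrix is symmetric, and its other eigenvalues are elasticities of substitution. For CES preferences they all equal the CES elasticity. Fix $0\le\underline\sigma\le1\le\overline\sigma$.

**Assumption 2.** For every group and at all prices, in operator norm,

$$\Big\|A^{(g)}-\tfrac{\overline\sigma+\underline\sigma}{2}I\Big\|\le\tfrac{\overline\sigma-\underline\sigma}{2}.$$

For homothetic preferences, this says that the eigenvalues lie in $[\underline\sigma,\overline\sigma]$. Define $\chi$ and $\tau^*$ as in the abstract. Then $\tau<\tau^*$ is equivalent to

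$$\frac{\chi-1}{\chi+1}<c(\tau).$$

The key step is a change of variables. Let $y_i=\Pi_i(p_i)=\int_0^{p_i}S_i(u)\,du$ be the producers' profit in market $i$. The map $\Pi$ is a bijection of $\mathbb R^n_{++}$. Put $\Lambda_i=\sqrt{1-\tau}$ for $i\in T$ and $\Lambda_i=1$ otherwise, and define

$$F_i(y)=\Lambda_i\Big(1-\frac{Q_i(p)}{S_i(p_i)}\Big),\qquad p=\Pi^{-1}(y).$$

**Lemma 1.** *Suppose that Assumption 2 holds and $\tau<\tau^*$. There is $\mu>0$, depending only on $(\underline\sigma,\overline\sigma,\kappa,\tau)$, such that for every allocation, every $y$ and every $v\in\mathbb R^n$,*

$$v'\,DF(y)\,v\ \ge\ \mu\sum_i\frac{Q_i}{p_iS_i^2}\,v_i^2 .$$

The weight $\Lambda_i$ values the basket at the geometric mean of its treated and untreated prices. Passing to profits lets the supply elasticity help at all prices, and not only at those that clear the market.

**Theorem 2.** *Suppose that Assumption 2 holds and $\tau<\tau^*$. Then the following hold for every allocation.*

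*(i) The equilibrium $p(\boldsymbol W)$ is unique, and it is continuously differentiable in $\boldsymbol W$.*

*(ii) Every solution of the adjustment process $\dot p_i=p_i(Q_i/S_i-1)$ converges to it.*

*(iii) Let $\mathcal B$ be a given box containing $p(\boldsymbol W)/2$ and $2p(\boldsymbol W)$. Suppose that on $\mathcal B$ prices, aggregate demands and supplies lie in $[2^{-L},2^L]$, and supply elasticities are at most $2^L$, where $L\ge1$. For $\varepsilon\le1$, the ellipsoid method finds an $\varepsilon$-equilibrium in $O(n^2(L+\log(n/\varepsilon)))$ steps. Each step evaluates $Q$, $S$ and $\Pi^{-1}$ at most once.*

*If all groups receive the same treatment, then uniqueness, (ii) and (iii) hold for every $\tau<1$.*

Below $\tau^*$, potential outcomes are well defined, and so are the price derivatives on which an analysis of supermodularity relies. The next theorem shows that the constant cannot be improved.

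**Theorem 3.** *Let $\underline\sigma<1<\overline\sigma$ and $\tau>\tau^*$. Consider economies that satisfy Assumption 2 and have constant supply elasticities of at least $\kappa$. Let there be two groups with the same income and the same homothetic, strictly concave, twice differentiable utility, and let $\boldsymbol W=(1,0)$.*

*(i) Some such economy with four goods has three equilibria that both groups rank strictly and in the same order. If the groups' preferences may differ, three goods with one of them subsidized suffice.*

*(ii) Fix rational $(\underline\sigma,\overline\sigma,\kappa,\tau)$. There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of such an economy is PPAD-hard. The hard instances have explicit demands that can be evaluated in polynomial time, and they come with a box as in Theorem 2(iii) with $L=O(\log n)$.*

In these economies $V(0,0)$ and $V(1,1)$ are unambiguous and easy to compute. In part (i), $V(1,0)$ takes at least three values for any welfare weights. In part (ii), the prices behind $V(1,0)$ cannot be found in polynomial time unless every problem in PPAD, including the computation of Nash equilibria, can be. The difficulty arises at a single allocation, before the planner searches over allocations.

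The mechanism involves two substitutes, one of them subsidized. When both prices rise in proportion, each household cuts back on the good on which it spends more and buys more of the other. Without a coupon, households that buy the same quantities spend more on the same good. With a coupon, they can spend more on different goods. Their responses then offset each other, and at $\tau^*$ demand can rise as fast as supply in both markets.

**Remark 1.** The results leave open the knife-edge cases $\Delta=c(\tau)$ and $\tau=\tau^*$. Theorem 3 also does not cover $\underline\sigma=1$ or $\overline\sigma=1$. Sharpness refers to the whole class in Assumption 2, and a narrower family such as CES may tolerate larger discounts.

## 3 Numerical Illustration

Table 1 evaluates the thresholds at three of the supply elasticities considered by Park (2026). We set $\sigma=\underline\sigma=0$, so complementarity is unrestricted, and give all goods the same bound $\kappa$.

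**Table 1: Critical Discounts (%)**

| | Two goods | Many goods, $\overline\sigma=5$ | $\overline\sigma=20$ | $\overline\sigma=100$ |
|---|---|---|---|---|
| $\kappa=0.05$ | 83.8 | 55.0 | 33.0 | 16.4 |
| $\kappa=0.2$ | 97.9 | 79.6 | 55.0 | 30.1 |
| $\kappa=1.11$ | 100 | 97.4 | 84.6 | 56.9 |

Park's calibration uses a 10 percent coupon for eggs and $\kappa_\alpha=1.11$. In the two-good model with this elasticity, every discount below 97 percent gives a unique equilibrium, for all homothetic preferences and every $\kappa_\beta>0$. With many goods, a 10 percent coupon is safe whenever $\chi<5700$.

The margin is thinner for deep discounts on goods that have inelastic supply and close substitutes. As $\chi$ grows, $\tau^*\sim8/\sqrt\chi$. Hence no positive discount is safe for all homothetic preferences, whatever the value of $\kappa$.

## 4 Conclusion

Treating some households and not others can give a well-behaved market several equilibria. For a given range of elasticities, one explicit discount separates the coupons that can do so from those that cannot. The same discount separates polynomial-time computation of prices from PPAD-hardness. Below it, the planner's objective is well defined at every allocation. Above it, a model of targeting needs further restrictions on preferences or a rule for selecting among equilibria.

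## Appendix A: Proofs of Results

### A.1 Preliminary Lemmas

**Lemma 2.** *Every allocation has an equilibrium.*

*Proof.* Choose $\bar p$ with $\bar pS_i(\bar p)>\sum_gM_g/(1-\tau)$ for all $i$, so that $Q_i<S_i$ whenever $p_i=\bar p$. For large $j$, Brouwer's theorem gives a fixed point of the map that projects $p+Q-S$ onto $[1/j,\bar p]^n$.

No coordinate of the fixed point equals $\bar p$. Hence $Q_i\le S_i$, with equality unless $p_i=1/j$. Demand is thus bounded along the sequence of fixed points. By Assumption 1 their prices stay away from zero, so for large $j$ the fixed point is an equilibrium. ∎

**Lemma 3.** *Let $D$ be a positive diagonal matrix whose entries differ by a factor of at most $\omega^{-2}$. Then*

$$\xi'D\xi\ge c(\tau)\|D\xi\|\|\xi\|.\tag{1}$$

*If $0<\underline k\le\overline k$ and $\|B-\frac{\overline k+\underline k}2I\|\le\frac{\overline k-\underline k}2$, then*

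$$\xi'DB\xi\ge\tfrac12\big[(\overline k+\underline k)c(\tau)-(\overline k-\underline k)\big]\|D\xi\|\|\xi\|.\tag{2}$$

*The bracket has the sign of $\big(\frac{1+\omega}{1-\omega}\big)^2-\overline k/\underline k$.*

*Proof.* Let the entries lie in $[d,d\omega^{-2}]$. Since $(D-dI)(d\omega^{-2}I-D)$ is positive semidefinite,

$$d(1+\omega^{-2})\,\xi'D\xi\ge\|D\xi\|^2+d^2\omega^{-2}\|\xi\|^2\ge2d\omega^{-1}\|D\xi\|\|\xi\|.$$

This is (1). For (2), write $B$ as $\frac{\overline k+\underline k}2I$ plus a remainder, and apply Cauchy-Schwarz to the remainder. The bracket equals $[\underline k(1+\omega)^2-\overline k(1-\omega)^2]/(1+\omega^2)$. ∎

**Lemma 4.** *Let $P\in C^2(\mathbb R^n)$ satisfy $P(x+t\mathbf 1)=P(x)+t$. Suppose that its partial derivatives are bounded below by a positive constant and that $\operatorname{diag}(\nabla P)-\nabla^2P$ is positive definite. Then $\log M-P(\log\tilde p)$ is the indirect utility of a homothetic, strictly concave $C^2$ utility. Its demand satisfies Assumption 1, with*

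$$e=M\nabla P,\qquad A=I-\operatorname{diag}(e)^{-1/2}\,(M\nabla^2P)\,\operatorname{diag}(e)^{-1/2}.$$

*Proof.* The function $\pi(\tilde p)=P(\log\tilde p)$ has a negative definite Hessian. Put

$$U(Q)=\min_{\tilde p}\{\tilde p\cdot Q-\pi(\tilde p)\}-1.$$

The minimum is attained for each $Q\in\mathbb R^n_{++}$, because the partial derivatives of $P$ lie in a compact subset of $(0,1]$. By Legendre duality, $U$ is $C^2$ and strictly concave, with $\nabla U=(\nabla\pi)^{-1}$. Also $U(tQ)=U(Q)+\log t$.

The bundle $M\nabla\pi(\tilde p)=\nabla\pi(\tilde p/M)$ costs $M$ and has marginal utilities $\tilde p/M$. It is therefore optimal, and it yields $\log M-\pi(\tilde p)$. Budget shares are bounded below, which gives the boundary condition. The formula for $A$ follows by differentiating $\log Q_i=\log e_i-\log\tilde p_i$. ∎

### A.2 Proof of Theorem 1

Let $t=\log(p_\alpha/p_\beta)$ and $\rho_g=1-\tau W_g$. Let $s_g$ be group $g$'s budget share of $\alpha$, as a function of $t$. The bound on the elasticity of substitution says that $s_g'\le(1-\sigma)s_g(1-s_g)$.

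Demand, valued at market prices, is

$$r_\alpha(t)=\sum_gM_gs_g/\rho_g,\qquad r_\beta(t)=\sum_gM_g(1-s_g).$$

Let $\ell_i$ be the inverse of $x\mapsto x+\log S_i(e^x)$, so that $0<\ell_i'\le1/(1+\kappa_i)$. Equilibria correspond one-to-one to fixed points of

$$\Xi(t)=\ell_\alpha(\log r_\alpha(t))-\ell_\beta(\log r_\beta(t)).$$

Put $a_i=(1-\sigma)/(1+\kappa_i)$, $q_g=s_g/(1-s_g)$ and $d_g=\rho_g^{-1/2}$. Let $\mathbb E$ average over groups with weights $\nu_g$ proportional to $M_gs_g(1-s_g)$. Differentiation gives

$$\Xi'\le a_\alpha\frac X{1+X}+a_\beta\frac Y{1+Y},\qquad X=\frac{\mathbb E[d^2]}{\mathbb E[d^2q]},\quad Y=\frac1{\mathbb E[1/q]}.\tag{3}$$

Cauchy-Schwarz, followed by (1) with $\xi_g=\sqrt{\nu_g}$, gives

$$XY\le\frac{\mathbb E[d^2]}{(\mathbb E[d])^2}\le\frac1{c(\tau)^2}.\tag{4}$$

By the inequality of arithmetic and geometric means,

$$\begin{aligned}
(1+X)(1+Y)\Big[1-\frac{a_\alpha X}{1+X}-\frac{a_\beta Y}{1+Y}\Big]
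&=1+(1-a_\alpha)X+(1-a_\beta)Y+(1-a_\alpha-a_\beta)XY\\
&\ge\Big(1+\sqrt{(1-a_\alpha)(1-a_\beta)XY}\Big)^2-a_\alpha a_\beta XY.
\end{aligned}\tag{5}$$

Since $\Delta=\sqrt{a_\alpha a_\beta}-\sqrt{(1-a_\alpha)(1-a_\beta)}$, the last line has the sign of $1-\Delta\sqrt{XY}$. If $\Delta<c(\tau)$, then (3)–(5) give $\Xi'<1$ everywhere. With Lemma 2, this proves (i).

For (ii), note that $\Delta>0$ forces $\sigma<1/2$. As the hypothesis is strict, we may raise $\sigma$ slightly and assume $0<\sigma<1/2$.

We make all three inequalities tight at $t=0$. Take $q_1=\omega^2q_2$, and choose incomes so that $\nu_1=\omega^2\nu_2$. Then $dq$ is constant across groups, $\mathbb E[d]=2/(1+\omega^2)$ and $\mathbb E[d^2]=\omega^{-2}$. So (4) holds with equality. With $\nu$ fixed, $X$ is proportional to $1/q_2$ and $Y$ to $q_2$. Choose $q_2$ so that $(1-a_\alpha)X=(1-a_\beta)Y$, which makes (5) an equality.

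Next choose a bounded $C^1$ function $j$ with $0\le j'\le1-\sigma$ such that

$$j(\log(1-\tau))=\log q_1,\qquad j(0)=\log q_2,$$

and with $j'=1-\sigma$ at both points. This is possible because the required average slope is $1/2<1-\sigma$. Give both groups the preferences that Lemma 4 assigns to

$$P(x)=x_\beta+\int_0^{x_\alpha-x_\beta}\frac{e^{j(u)}}{1+e^{j(u)}}\,du.$$

Their elasticity of substitution is $1-j'\in[\sigma,1]$. Scale the constant-elasticity supplies so that $p=(1,1)$ is an equilibrium at $\boldsymbol W=(1,0)$.

Now (3) is also an equality at $t=0$, so $\Xi(0)=0$ and $\Xi'(0)>1$. Since $\Xi$ is bounded, it has a further fixed point on each side of zero. ∎

### A.3 Proof of Lemma 1

Consider the change $h$ in log prices that corresponds to $v$, so that $v_i=p_iS_ih_i$. Write $dQ$ for the induced change in demand. Put $\xi_{gi}=\sqrt{e_{gi}}\,h_i$ and $D_g=\operatorname{diag}(\Lambda_i/\rho_{gi})$. Using $p_iQ_i^{(g)}=e_{gi}/\rho_{gi}$,

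$$v'DF\,v=\sum_i\Lambda_ip_ih_i\Big(\frac{p_iS_i'}{S_i}Q_ih_i-dQ_i\Big)\ \ge\ \sum_g\xi_g'D_g\big(A^{(g)}+\kappa I\big)\xi_g.\tag{6}$$

The entries of $D_g$ are $1$ and $\omega^2/(1-\tau W_g)\in[\omega^2,\omega^{-2}]$, so they differ by a factor of at most $\omega^{-2}$. Apply (2) with $\underline k=\kappa+\underline\sigma$ and $\overline k=\kappa+\overline\sigma$. The bracket is positive exactly when $\tau<\tau^*$. Finally,

$$\sum_g\|D_g\xi_g\|\|\xi_g\|\ge\omega^2\sum_{g,i}e_{gi}h_i^2\ge\omega^6\sum_ip_iQ_ih_i^2=\omega^6\sum_i\frac{Q_i}{p_iS_i^2}v_i^2.\qquad∎$$

### A.4 Proof of Theorem 2

(i) Integrating Lemma 1 along a segment gives $(F(y)-F(\hat y))'(y-\hat y)>0$ for $y\ne\hat y$. Hence $F$ has at most one zero, and by Lemma 2 it has exactly one, $y^*=\Pi(p^*)$. The Jacobian is nonsingular, so the implicit function theorem gives differentiability.

(ii) Define

$$\mathcal L(p)=\sum_i\Lambda_i\int_{p_i^*}^{p_i}\frac{\Pi_i(u)-y_i^*}{u}\,du.$$

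Its sublevel sets are compact in $\mathbb R^n_{++}$. Along the process, $\dot{\mathcal L}=-F(y)'(y-y^*)$, which is negative unless $p=p^*$. Lyapunov's theorem gives convergence.

(iii) Work on the box $\Pi(\mathcal B)$. It has diameter at most $\sqrt n\,2^{O(L)}$ and contains a ball of radius $2^{-O(L)}$ around $y^*$. By Lemma 1, on this box

$$F(y)'(y-y^*)\ge2^{-O(L)}\|y-y^*\|^2.$$

Assumption 2 gives $|\partial Q_i/\partial\log p_j|\le\overline\sigma\sum_g\sqrt{e_{gi}e_{gj}}/\tilde p_{i,g}\le2^{O(L)}$. Therefore both $\|F\|$ and the Lipschitz constant of $F$ are at most $n2^{O(L)}$.

Start from a ball containing $\Pi(\mathcal B)$. If the current center $y$ is outside the box, cut along a violated face. If it gives an $\varepsilon$-equilibrium, stop. Otherwise keep the half-space $\{\hat y:F(y)'(\hat y-y)\le0\}$.

In the last case $\|F(y)\|\ge\omega^2\varepsilon/2$, so $\|y-y^*\|\ge\varepsilon2^{-O(L)}/n$. Every cut therefore retains a fixed ball of radius $\varepsilon^22^{-O(L)}/n^3$ around $y^*$. Each step shrinks the ellipsoid's volume by a factor of at most $e^{-1/(2n+2)}$ (Grötschel et al. 1988), which gives the stated bound. The same margin allows all computations to be rounded to polynomially many bits.

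If all groups receive the same treatment, use $\Lambda_i=\rho_{gi}$ instead. Then $D_g=I$, and (6) is at least $(\kappa+\underline\sigma)\sum_g\|\xi_g\|^2$. The arguments above then apply for every $\tau$. ∎

### A.5 Proof of Theorem 3

Write $\rho=1-\tau=\omega^4$ and $k=1+\kappa$. Since $\tau>\tau^*$ and $\underline\sigma<1<\overline\sigma$, we can choose $\underline k$ and $\overline k$ with

$$\kappa+\underline\sigma<\underline k<k<\overline k<\kappa+\overline\sigma,\qquad\overline k/\underline k=\Big(\frac{1+\omega}{1-\omega}\Big)^2.$$

Fix an odd $C^2$ function $\phi$ that equals the identity on $[-2,2]$, is constant beyond $4$, and satisfies $0\le\phi'\le1$ and $|\phi|\le3$. Let $\Psi(u)=\int_0^u\phi$.

Below, $C$ and the constants in $O(\cdot)$ depend only on $(\underline\sigma,\overline\sigma,\kappa,\tau)$. In particular, they do not depend on the quantities $N$, $\delta$ and $\kappa_0$ introduced later.

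**Step 1: A pair of markets with a flat direction.** Let $m_1=(\omega^4,\omega^2)$ and $m_2=(1,\omega^2)$. These will be the two groups' baseline spending on a subsidized good $\alpha$ and an unsubsidized good $\beta$. Put $\Sigma_g=\operatorname{diag}(m_g)$ and $v_\pm=(1,\pm1)'/\sqrt2$. For $z=(z_\alpha,z_\beta)$, define

$$\Theta_g(z)=(k-\underline k)\,\Psi(v_+'\Sigma_g^{1/2}z)-(\overline k-k)\,\Psi(v_-'\Sigma_g^{1/2}z),$$

$$f(z)=kz-\tfrac12\sum_{g=1}^2\Sigma_g^{-1}\nabla\Theta_g(z).$$

The matrix $B_g(z)=kI-\Sigma_g^{-1/2}\nabla^2\Theta_g\,\Sigma_g^{-1/2}$ has eigenvectors $v_+$ and $v_-$. The corresponding eigenvalues lie in $[\underline k,k]$ and $[k,\overline k]$. Moreover,

$$Df=\tfrac12\sum_g\Sigma_g^{-1/2}B_g\Sigma_g^{1/2}.$$

The map $f$ is odd and has three further properties.

(a) *It is monotone.* With $\xi_g=\Sigma_g^{1/2}h$, we have $h'Df\,h=\frac12\sum_g\xi_g'\Sigma_g^{-1}B_g\xi_g$. The entries of each $\Sigma_g^{-1}$ differ by the factor $\omega^{-2}$, so this is nonnegative by (2).

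(b) *It vanishes at $(t,t)$ for $|t|\le1$.* Along this segment $\phi$ acts as the identity, so for some $\gamma>0$

$$B_g=\gamma\begin{pmatrix}1+\omega^2&-2\omega\\-2\omega&1+\omega^2\end{pmatrix}.$$

Direct multiplication shows that $\Sigma_g^{-1/2}B_g\Sigma_g^{1/2}(1,1)'$ equals $\gamma(1-\omega^2)(-1,1)'$ for $g=1$ and $\gamma(1-\omega^2)(1,-1)'$ for $g=2$. These cancel, and $f(0)=0$.

(c) *It satisfies $\partial f_\beta/\partial z_\alpha\le0$ and $\partial f_\beta/\partial z_\beta\ge\underline k$.* This follows from the eigenvalues of $B_g$.

These properties make the pair act as a switch. If $\|z\|_\infty\le K$ and $\eta_0>0$, then

$$f_\alpha(z)\ge\eta_0\ \text{ and }\ |f_\beta(z)|\le\min\Big\{\frac{\eta_0}{4(K+1)},\frac{\underline k}4\Big\}\quad\Longrightarrow\quad z_\alpha,z_\beta\ge\tfrac12.\tag{7}$$

Indeed, (a) and (b) give $f_\alpha(z)(z_\alpha-1)+f_\beta(z)(z_\beta-1)\ge0$, so $z_\alpha\ge3/4$. If $z_\beta<1/2$, then (b) and (c) give $f_\beta(z)\le f_\beta(3/4,z_\beta)<-\underline k/4$, a contradiction. Since $f$ is odd, the mirror image of (7) also holds.

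**Step 2: Linking the pairs.** A *network* consists of nodes $v=1,\dots,N$, numbers $\theta_v\in[-1,1]$, and a matrix $J$ whose absolute row and column sums are at most $4$. Each node has two goods, $\alpha_v$ and $\beta_v$. Let $\mathcal I$ be the set of these $2N$ goods, and let $m_{gi}$ be the corresponding entry of $m_g$. Thus $\rho\le m_{1i}\le m_{2i}\le1$.

Fix an odd $C^2$ function $\zeta$ with $|\zeta|\le1$ and $\zeta=1$ on $[1/4,\infty)$. For $z\in\mathbb R^{\mathcal I}$, the input to node $v$ is

$$R_v(z)=\theta_v+\sum_wJ_{vw}\,\zeta(z_{\beta_w}).$$

Let $C_1-1$ bound the partial derivatives of $\Theta_1$ and $\Theta_2$. Put $K=C_1/\rho+1$ and $\psi(u)=K\phi(u/K)$, and define

$$\Phi_g(z)=\sum_v\Theta_g(z_{\alpha_v},z_{\beta_v})+(-1)^{g+1}\eta\sum_v\psi(z_{\alpha_v})R_v(z).$$

The last sum has bounded partial derivatives, and its Hessian has bounded absolute row sums. Also $k-\underline k<1-\underline\sigma$ and $\overline k-k<\overline\sigma-1$. We can therefore fix small $\eta,\mu_0>0$, independent of the network, such that $|\partial_i\Phi_g|\le C_1$ and

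$$-(\overline\sigma-1-\mu_0)\sum_{i\in\mathcal I}m_{gi}w_i^2\ \le\ w'\nabla^2\Phi_g\,w\ \le\ (1-\underline\sigma-\mu_0)\sum_{i\in\mathcal I}m_{gi}w_i^2,\tag{8}$$

with both expressions in parentheses positive. Note that $\Phi_g(0)=0$.

**Step 3: One preference for both groups.** Add two goods $\alpha_0$ and $\beta_0$, and let $T=\{\alpha_0,\dots,\alpha_N\}$. Let $o_1$ equal $\log\rho$ on $T$ and zero elsewhere, and let $o_2=0$. At log market prices $x$, group $g$ faces log prices $x+o_g$.

For small $\delta>0$, put

$$H=N/\delta,\qquad E=N/\sqrt\delta,\qquad M=2H+\sum_{i\in\mathcal I}m_{2i}.$$

Fix $C^2$ functions $b_1,b_2:\mathbb R\to[0,1]$ with disjoint compact supports, where $b_1=1$ near $\log\rho$ and $b_2=1$ near $0$. For log consumer prices $\tilde x$, write $u_i=\tilde x_i-\tilde x_{\beta_0}$. Define

$$\Gamma_g(u)=\sum_{i\in\mathcal I}(m_{gi}-m_{2i})(u_i-o_{gi})+\delta^2\Phi_g\Big(\frac{(u-o_g)_{\mathcal I}}{\delta}\Big),$$

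$$M\,P(\tilde x)=H(\tilde x_{\alpha_0}+\tilde x_{\beta_0})+\sum_{i\in\mathcal I}m_{2i}\tilde x_i+E\sum_{g=1}^2b_g(u_{\alpha_0})\,\phi\Big(\frac{\Gamma_g(u)}E\Big).$$

The price that a household pays for $\alpha_0$ selects which of $\Gamma_1$ and $\Gamma_2$ governs its behavior. Clearly $P(\tilde x+t\mathbf 1)=P(\tilde x)+t$. We check the other hypotheses of Lemma 4, together with Assumption 2.

Near any point, at most one term of the last sum is nonzero. Call its index $g$, and put $\vartheta=b_g\,\phi'(\Gamma_g/E)\in[0,1]$. The vector $e=M\nabla P$ satisfies

$$e_i=(1-\vartheta)m_{2i}+\vartheta m_{gi}+\vartheta\delta\,\partial_i\Phi_g\quad(i\in\mathcal I),\qquad e_{\alpha_0},\,e_{\beta_0}=H\big(1+O(\sqrt\delta)\big).\tag{9}$$

For small $\delta$ and $i\in\mathcal I$, this gives $e_i\in[\rho/2,2]$ and $m_{gi}\le(1+C\delta)e_i$.

For a direction $h$, put $w_i=h_i-h_{\beta_0}$ and $\|h\|_e^2=\sum_ie_ih_i^2$. Then

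$$M\,h'\nabla^2P\,h=\vartheta\,w_{\mathcal I}'\nabla^2\Phi_g\,w_{\mathcal I}+\frac{b_g\phi''}E(\nabla\Gamma_g\cdot w)^2+2b_g'\phi'\,w_{\alpha_0}(\nabla\Gamma_g\cdot w)+Eb_g''\phi\,w_{\alpha_0}^2.$$

By (9), $|h_{\beta_0}|$ and $|w_{\alpha_0}|$ are at most $C\|h\|_e/\sqrt H$. The triangle inequality and Cauchy-Schwarz then give

$$\Big(\sum_{i\in\mathcal I}e_iw_i^2\Big)^{1/2}\le(1+C\sqrt\delta)\|h\|_e,\qquad|\nabla\Gamma_g\cdot w|\le C\sqrt N\,\|h\|_e.$$

Since $N/E=\sqrt{N/H}=E/H=\sqrt\delta$, the last three terms of the Hessian are $O(\sqrt\delta)\|h\|_e^2$. Applying (8) to the first term, we obtain for small $\delta$ and $h\neq0$

$$-(\overline\sigma-1)\|h\|_e^2<M\,h'\nabla^2P\,h<(1-\underline\sigma)\|h\|_e^2.$$

So Lemma 4 applies, and the symmetric matrix $A$ has all its eigenvalues in $(\underline\sigma,\overline\sigma)$. Give both groups this preference and the income $M$.

For the supplies, take any $\kappa_0\ge\kappa$ and set

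$$S_i=2m_{2i}\,p_i^\kappa\quad(i\in\mathcal I),\qquad S_{\alpha_0}=H(1+1/\rho)\,p_{\alpha_0}^{\kappa_0},\qquad S_{\beta_0}=(2H+N\tau)\,p_{\beta_0}^{\kappa_0}.$$

These do not depend on $\theta$ or $J$.

**Step 4: The equilibrium conditions.** Let $x=\log p$ for a $\delta^2$-equilibrium $p$ at $\boldsymbol W=(1,0)$. Compare $p_iQ_i=\sum_ge_{gi}/\rho_{gi}$ with $p_iS_i$. By (9), $x$ lies in the region

$$|x_i|\le C\quad(i\in\mathcal I),\qquad|x_{\alpha_0}|,\,|x_{\beta_0}|\le C\sqrt\delta.\tag{10}$$

Throughout this region, and for every network, group $g$ has $b_g=1$ locally and $|\Gamma_g|\le CN<2E$ when $\delta$ is small. The cutoffs are thus inactive. With $z_i=(x_i-x_{\beta_0})/\delta$, spending is exactly

$$e_{gi}=m_{gi}+\delta\,\partial_i\Phi_g(z)\quad(i\in\mathcal I),\qquad e_{g\alpha_0}=H,\tag{11}$$

and the remaining income goes to $\beta_0$. Total spending on $\beta_0$ is therefore $2H+N\tau+O(N\delta)$. Clearing in the two large markets gives

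$$|x_{\alpha_0}|,\,|x_{\beta_0}|\le C\delta^2/(1+\kappa_0).\tag{12}$$

For $i\in\mathcal I$ we have $m_{gi}=\rho_{gi}m_{2i}$. Market clearing therefore reads

$$kx_i=\log\Big(1+\frac\delta2\sum_g\frac{\partial_i\Phi_g(z)}{m_{gi}}\Big)+O(\delta^2).$$

Dividing by $\delta$ and using (12),

$$kz_i=\frac12\sum_g\frac{\partial_i\Phi_g(z)}{m_{gi}}+O(\delta).$$

Hence $|z_i|\le K$, and so $\psi'(z_{\alpha_v})=1$.

The link terms enter $\Phi_1$ and $\Phi_2$ with opposite signs. They cancel in market $\beta_v$, where $m_{1i}=m_{2i}$. They do not cancel in market $\alpha_v$, because of the coupon. We are left with

$$f(z_{\alpha_v},z_{\beta_v})=\Big(\frac{\eta\tau}{2\rho}R_v(z),\ 0\Big)+O(\delta).$$

Apply (7) with $\eta_0=\eta\tau/(4\rho)$. For all $\delta$ below a constant, every $\delta^2$-equilibrium satisfies

$$R_v(z)\ge1\ \Rightarrow\ z_{\alpha_v},z_{\beta_v}\ge\tfrac12,\qquad\quad R_v(z)\le-1\ \Rightarrow\ z_{\alpha_v},z_{\beta_v}\le-\tfrac12.\tag{13}$$

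**Step 5: Proof of (i).** Take $N=1$, $\theta=0$ and $J=1$, which gives four goods. Since $\nabla\Phi_g(0)=0$, (11) shows that $x=0$ is an equilibrium.

Now consider the auxiliary economy with $\theta=1$ and $J=0$. It has an equilibrium $x^+$ by Lemma 2, and there $z_{\alpha_1},z_{\beta_1}\ge1/2$ by (13). Near this $z$ we have $\zeta(z_{\beta_1})=1$, so the two economies have the same $\Phi_g$. As $x^+$ lies in the region (10), they have the same demands at $x^+$ by (11). Thus $x^+$ is an equilibrium of the original economy. Using $\theta=-1$ gives a third equilibrium $x^-$, with $z_{\alpha_1},z_{\beta_1}\le-1/2$.

At these equilibria, (12) and $H=1/\delta$ give

$$M\big[P(x+o_g)-P(o_g)\big]=\delta\sum_{i\in\mathcal I}m_{gi}z_i+O(\delta^2)+O\Big(\frac\delta{1+\kappa_0}\Big).$$

The first term is at least $\delta\rho$ at $x^+$ and at most $-\delta\rho$ at $x^-$. Choose $\kappa_0$ large and $\delta$ small. Then both groups strictly prefer $x^-$ to $0$, and $0$ to $x^+$.

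For the three-good version, delete $\alpha_0$ and give group $g$ its own index

$$MP_g=2H\tilde x_{\beta_0}+\sum_{i\in\mathcal I}m_{2i}\tilde x_i+E\phi(\Gamma_g/E).$$

Use the supply $S_{\beta_0}=(4H+N\tau)p_{\beta_0}^{\kappa_0}$. The preceding argument applies with $b_g\equiv1$, with baseline spending $2H$ on $\beta_0$, and with the terms involving $\alpha_0$ absent.

**Step 6: Proof of (ii).** An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*. The gates impose the following constraints.

- NOT maps a pure input to the opposite value.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is pure, and if the input is pure, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate (Deligkas et al. 2022, Theorem 2.1 and Corollary 2.3).

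Given such an instance, write $\zeta_a=\zeta(z_{\beta_a})$ and define a network on the same nodes.

- The output of NOT with input $a$ receives $R=-\zeta_a$.
- The output of NOR with inputs $a,a'$ receives $R=-\zeta_a-\zeta_{a'}-1$.
- The two outputs of PURIFY with input $a$ receive $R=2\zeta_a-1$ and $R=2\zeta_a+1$.

The absolute row and column sums are at most $4$. Build the economy of Step 3 with $\kappa_0=\kappa$ and a fixed small $\delta$, and set $\varepsilon=\delta^2$.

The fixed functions can be taken piecewise polynomial and all constants algebraic. The economy thus has a description of polynomial size, and its demands can be evaluated to any precision in polynomial time. By (9) and (10), a box of the form $[C^{-1},C]^n$ satisfies the conditions of Theorem 2(iii) around every equilibrium, with $L=O(\log n)$.

Given an $\varepsilon$-equilibrium, compute each $z_{\beta_v}$ to within $1/8$. Assign $1$ to node $v$ if the estimate is at least $3/8$, assign $0$ if it is at most $-3/8$, and assign $\bot$ otherwise. The value $1$ then implies $\zeta_v=1$, and the value $0$ implies $\zeta_v=-1$. By (13), $R_v\ge1$ forces the value $1$, and $R_v\le-1$ forces the value $0$.

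The NOT and NOR constraints follow at once, as does the PURIFY constraint for a pure input. For an arbitrary input to PURIFY, the first output has $R\le-1$ if $\zeta_a\le0$, and the second has $R\ge1$ if $\zeta_a\ge0$. So at least one output is pure. The assignment solves the instance. ∎
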